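# Orthonormal formulas for the earth mover's distance need a snowflake

Claude

*Autonomous unpublished manuscript*

## Abstract

The wavelet EMD of Sheorey and Jacobs approximates the earth mover's distance (EMD) for the ground distance $\|x-y\|^s$, $s<1$, by a weighted sum of absolute values of orthonormal coefficients. We prove a converse. Consider a compact metric space $(X,\rho)$ with a doubling measure. Suppose that some function of the coefficient magnitudes, in some real orthonormal basis of the mean-zero functions, approximates EMD within a factor $K$. We show that $\rho^{1+\varepsilon}$ is then within a factor 2 of a metric, where $\varepsilon$ has order $1/(K\log 2K)$ for a fixed doubling constant. On such spaces, a formula with bounded ratio therefore exists if and only if the ground distance is a snowflake. A family of trees shows that the order of $\varepsilon$ in this statement is optimal.

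On a uniform grid with $n$ bins per axis, every such formula has ratio $\Omega(\min\{\log n,1/(1-s)\})$. This holds even in one dimension, where EMD for $s=1$ is exactly an $\ell_1$ norm. Wavelet EMD attains this order on periodic dyadic grids of fixed dimension for $1/2\le s\le1$.

**Keywords:** Earth mover's distance, wavelets, orthonormal bases, snowflake metrics, lower bounds.

## 1 Introduction

**Wavelet EMD:** Let $p$ be the difference of two $d$-dimensional histograms. Sheorey and Jacobs [17] showed that its EMD for the ground distance $\|x-y\|^s$, $0<s<1$, is equivalent to

$$\sum_i 2^{-j(i)(s+d/2)}|p_i|. \tag{1}$$

Here the $p_i$ are orthonormal wavelet coefficients, and $j(i)$ is the scale of the $i$th wavelet. They measure the quality of (1) by its *bounds ratio*, the quotient of the two equivalence constants. Their estimate of this ratio grows like $1/(1-s)$ as the ground distance approaches the Euclidean one. They compare several wavelet families, and they point out that a different orthonormal representation could serve if it described the dual constraint tightly enough ([17], sections 3.3 and 5.2).

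**Magnitude formulas:** We ask how much can be gained from this freedom. We allow any orthonormal basis of the mean-zero functions, with no assumption of locality, smoothness or multiscale structure. We also replace the weighted sum by an arbitrary function of the magnitudes $|p_i|$. The feature space may be any compact metric space with a doubling measure.

**Results:** A ground distance is a *snowflake* if it is within constant factors of $\sigma^s$, for some metric $\sigma$ and some $0<s<1$. Our main result is that the snowflake hypothesis in (1) is exactly what such a formula needs (Theorem 2). Necessity is quantitative: from a formula with ratio $K$ we construct a metric within a factor 2 of $\rho^{1+\varepsilon}$ (Theorem 1). For a fixed doubling constant, the dependence of $\varepsilon$ on $K$ cannot be improved (Theorem 4). On uniform grids we get a stronger bound, which shows that the factor $1/(1-s)$ is unavoidable (Theorem 3). Table 1 summarizes the consequences.

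| Feature space | Best ratio of a magnitude formula |
|---|---|
| Compact, with a doubling measure | Finite exactly for snowflakes |
| Periodic grid of side $n=2^m$, fixed dimension, $1/2\le s\le 1$ | $\Theta(\min\{\log n,1/(1-s)\})$ |
| Bounded doubling constant, containing $n+1$ equally spaced collinear points | $\Omega(\log n/\log\log n)$, attained by a family of trees |

Table 1: Limits on the bounds ratio.

The idea is as follows. Take Lipschitz bumps of many different radii around one point. Their slopes add up near that point, so their sum can have a large Lipschitz constant. In $L^2$, however, each bump is far larger than all the finer bumps below it taken together. Orthogonality then lets us discard a small part of each expansion, so that every basis function is used essentially by one scale. A magnitude formula prevents the slopes of the modified bumps from adding up. But a walk with small steps must still climb these bumps at every scale, so it must be long. This is the behaviour of a snowflake.

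## 2 Related Work

The positive results go back to the wavelet description of Hölder spaces (Meyer [12]), on which (1) rests. Leeb and Coifman [11] gave analogous multiscale formulas using semigroups. Auscher and Hytönen [1] constructed Hölder continuous orthonormal wavelets for all doubling measures, and Hytönen and Tapiola [10] obtained every Hölder exponent below 1 in metric spaces. The sufficiency half of Theorem 2 is a routine consequence of [10]. Our contribution to that theorem is necessity.

A weighted sum such as (1) embeds EMD into $\ell_1$. Naor and Schechtman [13] showed that any such embedding on the $n\times n$ grid, with $s=1$, has distortion $\Omega(\sqrt{\log n})$. The statement for discrete distributions with $s=1$ in [17, Theorem 2] therefore needs constants that grow with the number of bins. Gartland and Ostrovskii [7] recently proved the sharp planar bound $\Omega(\log n)$. Gartland, Ostrovskii, Rabani and Young [8] proved $\Omega(d\log n)$ for grid graphs of dimension $d\ge2$.

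These results allow embeddings that are not orthonormal, and they contain the case of Theorem 3(a) with weighted sums, $s=1$ and $d\ge2$. Embedding obstructions cannot give our converse, however. On subsets of the line, and on trees, EMD embeds isometrically into $L^1$ [9]. The obstruction studied here comes from orthogonality.

For the continuous interval or circle with $s=1$, the absence of a magnitude formula follows from Pełczyński's theorem that $L^1$ has no unconditional basis [15]. That theorem does not apply when the EMD space is $\ell_1$ or $\ell_1^n$. The Fourier basis is discussed in [17, section 3.3], and Slipantschuk *et al.* [18] rule out weighted suprema of Fourier coefficients on the circle. Lower bounds valid for all orthonormal systems on an interval have a long history; see Rudin [16] and Olevskii [14].

Tyson and Wu [19] give geometric characterizations of snowflakes, including Laakso's criterion in terms of approximate line segments. Theorem 2 adds an analytic characterization. Our last step, defining a metric as an infimum over chains, is the classical construction of Frink [6].

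## 3 Theory

We first turn a formula into an inequality for potentials (section 3.1). We then use that inequality to construct a metric (section 3.2).

### 3.1 Orthonormal formulas and their dual

Let $(X,\rho)$ be a compact metric space with at least two points. All balls are open and all functions are real. Let $\mu$ be a finite nonzero Borel measure that is doubling with exponent $\nu\ge1$:

$$\mu(B(x,2r))\le 2^\nu\mu(B(x,r))\qquad(x\in X,\ r>0).$$

Inner products and norms of functions are those of $L^2(\mu)$. Difference histograms lie in the subspace $L^2_0$ of functions with mean zero. We use the Kantorovich–Rubinstein dual form

$$\mathrm{EMD}(p)=\sup\{\langle f,p\rangle:\operatorname{Lip}(f)\le1\},\qquad p\in L_0^2 .$$

**Definition.** A *magnitude formula with ratio $K\ge1$* consists of an orthonormal basis $(\psi_i)$ of $L_0^2$ and an arbitrary function $\Phi$ such that

$$\mathrm{EMD}(p)\le\Phi\big((|\langle p,\psi_i\rangle|)_i\big)\le K\,\mathrm{EMD}(p)\qquad(p\in L^2_0). \tag{2}$$

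It is a *weighted formula* if the middle term is $\sum_iw_i|\langle p,\psi_i\rangle|$ with $w_i>0$.

After rescaling, this includes (1) for a periodic wavelet transform carried to the coarsest level. It also includes functions of the Fourier magnitudes, since these are determined by the magnitudes of the sine and cosine coefficients. Redundant transforms, such as those produced by zero padding, are not included.

**Lemma 1.** *(a) In a magnitude formula with ratio $K$, the $\psi_i$ have Lipschitz representatives. For every Lipschitz $f$ and all $x,y\in X$,*

$$\sum_i|\langle f,\psi_i\rangle|\,|\psi_i(x)-\psi_i(y)|\le K\operatorname{Lip}(f)\,\rho(x,y). \tag{3}$$

*(b) Suppose that an orthonormal basis of $L^2_0$ and positive weights satisfy*

$$|\langle f,\psi_i\rangle|\le Aw_i\operatorname{Lip}(f),\qquad \sum_iw_i|\psi_i(x)-\psi_i(y)|\le A'\rho(x,y) \tag{4}$$

*for all $f,i,x,y$. Then the weights $Aw_i$ give a weighted formula with ratio $AA'$.*

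*Proof.* (a) By (2), changing the signs of coefficients multiplies EMD by at most $K$. A finitely supported sequence $\theta_i\in\{0,\pm1\}$ is the average of two sign sequences. Hence $u=\sum_i\theta_i\langle f,\psi_i\rangle\psi_i$ satisfies

$$|\langle u,p\rangle|\le K\operatorname{Lip}(f)\,\mathrm{EMD}(p)\qquad(p\in L^2_0).$$

Let $u_t(x)$ be the average of $u$ over $B(x,t)$. Taking $p$ to be a difference of two normalized indicators of balls gives

$$|u_t(x)-u_{t'}(y)|\le K\operatorname{Lip}(f)\,(\rho(x,y)+t+t').$$

So $u_t$ converges, as $t\to0$, to a $K\operatorname{Lip}(f)$-Lipschitz function. By Lebesgue differentiation, the limit equals $u$ almost everywhere.

Lipschitz functions are dense in $L^2$, so for each $i$ one of them has $\langle f,\psi_i\rangle\ne0$. Thus each $\psi_i$ has a Lipschitz representative. Choosing $\theta_i$ to be the sign of $\langle f,\psi_i\rangle(\psi_i(x)-\psi_i(y))$ proves (3) for every finite partial sum.

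(b) Parseval's identity gives $\mathrm{EMD}(p)\le A\sum_iw_i|\langle p,\psi_i\rangle|$. Every finite sum $\sum_i\pm w_i\psi_i$ is $A'$-Lipschitz, so $\sum_iw_i|\langle p,\psi_i\rangle|\le A'\,\mathrm{EMD}(p)$. □

### 3.2 From a formula to a snowflake

Fix $r_0>0$ and a scale ratio $\lambda\ge4$. For $j\ge0$, put $r_j=r_0\lambda^{-j}$, and let $Z_j$ be a maximal set of points at mutual distances at least $r_j/4$. This set is finite, and every point is at distance less than $r_j/4$ from it. Our test potentials are the bumps

$$f_{j,z}(x)=(r_j-\rho(x,z))_+,\qquad z\in Z_j.$$

The next lemma replaces them by functions whose slopes do not add up across scales. For use in section 4, we state it for *Parseval frames* of $L_0^2$. These are families $\psi_i\in L^2_0$ with $\sum_i\langle f,\psi_i\rangle^2=\|f\|^2$ for all $f\in L_0^2$. The proof is in Appendix A.

**Lemma 2.** *Suppose that a Parseval frame of $L^2_0$, consisting of continuous functions, satisfies (3). Then there are functions $g_{j,z}$, for $j\ge0$ and $z\in Z_j$, with the following properties.*

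*(a) $\operatorname{Lip}(f_{j,z}-g_{j,z})\le K$, and*

$$\|f_{j,z}-g_{j,z}\|^2\le 2^{8\nu+7}\lambda^{-2}r_j^2\,\mu(B(z,r_j)). \tag{5}$$

*(b) Let $J$ be a finite set of scales, and choose $z_j\in Z_j$ for $j\in J$. If $x\in B(z_j,2r_j)$ for all $j\in J$, then for every $y$,*

$$\sum_{j\in J}|g_{j,z_j}(x)-g_{j,z_j}(y)|\le20K\rho(x,y). \tag{6}$$

We also need a purely metric fact, which is proved in Appendix B.

**Lemma 3.** *Let $x\ne y$, $\lambda\ge2$, $A\ge1$ and $t_j=\rho(x,y)\lambda^{-j}$. Suppose that pseudometrics $D_1,D_2,\dots$ on $X$ satisfy*

$$\sum_jD_j\le A\rho,\qquad D_j(a,b)\ge t_j\ \text{ whenever }\ \rho(a,b)\ge t_j. \tag{7}$$

*Put $\varepsilon=1/(16A\ln\lambda)$. Then every chain $x=x_0,x_1,\dots,x_N=y$ satisfies*

$$\sum_{l=1}^N\rho(x_{l-1},x_l)^{1+\varepsilon}\ge\tfrac12\rho(x,y)^{1+\varepsilon}.$$

Together, these lemmas give the quantitative converse.

**Theorem 1.** *Let $(X,\rho)$ be compact, and let $\mu$ be doubling with exponent $\nu\ge1$. If there is a magnitude formula with ratio $K$, then there is a metric $\sigma$ on $X$ with*

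$$\tfrac12\rho^{1+\varepsilon}\le\sigma\le\rho^{1+\varepsilon},\qquad \varepsilon=\frac1{704\,\nu K\ln(2^{30}K)}. \tag{8}$$

*Proof.* Fix $x\ne y$. By Lemma 1 we may apply Lemma 2, and we take $r_0=\rho(x,y)/2$ and $\lambda=(2^{30}K)^{\nu/2}$. We first claim that

$$|f_{j,z}-g_{j,z}|\le r_j/8\quad\text{on }B(z,2r_j). \tag{9}$$

Suppose this fails at a point $a$. Then $|f_{j,z}-g_{j,z}|>r_j/16$ throughout $B(a,r_j/(16K))$. Since $B(z,r_j)\subset B(a,3r_j)$, doubling shows that the small ball has measure at least $(2^7K)^{-\nu}\mu(B(z,r_j))$. Thus

$$\|f_{j,z}-g_{j,z}\|^2>2^{-8-7\nu}K^{-\nu}r_j^2\,\mu(B(z,r_j)).$$

The coefficient in (5) is $2^{7-22\nu}K^{-\nu}$. As $\nu\ge1$, this is a contradiction.

Now let $\hat g_{j,z}=(g_{j,z}-r_j/8)_+$ on $B(z,2r_j)$, and let it be zero elsewhere. By (9), it takes values in $[0,r_j]$, vanishes outside $B(z,r_j)$, and is at least $r_j/2$ on $B(z,r_j/4)$. Define the pseudometrics

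$$D_j(a,b)=4\max_{z\in Z_j}|\hat g_{j,z}(a)-\hat g_{j,z}(b)|.$$

If $\rho(a,b)\ge2r_j$, a point $z\in Z_j$ with $\rho(a,z)<r_j/4$ shows that $D_j(a,b)\ge2r_j$. This is the second condition of (7), with $t_j=2r_j$.

For the first condition, fix $a\ne b$. The scales with $r_j<\rho(a,b)$ contribute at most $8\rho(a,b)$, by a geometric sum. Finitely many scales remain. At each of them with $D_j(a,b)>0$, choose a maximizer $z_j$. One of $a,b$ lies in $B(z_j,r_j)$, so both lie in $B(z_j,2r_j)$. Therefore

$$D_j(a,b)\le4|g_{j,z_j}(a)-g_{j,z_j}(b)|.$$

By (6), these scales contribute at most $80K\rho(a,b)$. Hence (7) holds with $A=88K$.

Lemma 3 now applies with the exponent in (8), which does not depend on $x$ and $y$. Let $\sigma(x,y)$ be the infimum of $\sum_l\rho(x_{l-1},x_l)^{1+\varepsilon}$ over all chains from $x$ to $y$. It is symmetric, obeys the triangle inequality, and satisfies (8). □

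**Theorem 2.** *For a compact metric space with a doubling measure, the following are equivalent.*

1. *EMD has a weighted formula with finite ratio.*
2. *EMD has a magnitude formula with finite ratio.*
3. *The ground distance is a snowflake.*

*Proof.* The first statement implies the second by definition, and the second implies the third by Theorem 1.

Suppose that $\rho$ is within constant factors of $\sigma^s$, with $0<s<1$. Then $\mu$ is doubling for $\sigma$. Fix $\eta\in(s,1)$. We use the wavelets of [10, section 6], which refine those of [1, Theorem 7.1]. For a bounded metric space with a doubling measure, these results give $\delta\in(0,1)$, constants $C,\gamma>0$, and an orthonormal basis $\psi^k_\alpha$ of $L_0^2$ with

$$|\psi^k_\alpha(x)|\le G^k_\alpha(x):=\frac{C\exp(-\gamma\,\sigma(x,y^k_\alpha)/\delta^k)}{\mu(B_\sigma(y^k_\alpha,\delta^k))^{1/2}},$$

$$|\psi^k_\alpha(x)-\psi^k_\alpha(y)|\le G^k_\alpha(x)\big(\sigma(x,y)/\delta^k\big)^\eta\qquad\text{if }\sigma(x,y)\le\delta^k.$$

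For each $k$, the centres $y^k_\alpha$ are $\delta^{k+1}$-separated.

Take $w^k_\alpha=\delta^{ks}\mu(B_\sigma(y^k_\alpha,\delta^k))^{1/2}$. To get the first condition in (4), subtract $f(y^k_\alpha)$ from $f$ and integrate over dyadic annuli. The exponential decay dominates the polynomial growth of their measures.

Separation and doubling also bound $\sum_\alpha\exp(-\gamma\sigma(x,y^k_\alpha)/\delta^k)$ uniformly in $x$ and $k$. The second sum in (4) is therefore at most a constant times

$$\sum_{k\in\mathbb Z}\delta^{ks}\min\{1,(\sigma(x,y)/\delta^k)^\eta\}=O(\sigma(x,y)^s).$$

Lemma 1(b) gives a weighted formula. □

In particular, the existence of a formula does not depend on which doubling measure is used.

### 3.3 Why a doubling measure?

Some hypothesis on the measure is needed. Consider $\{0,\dots,n\}$ with the usual distance. Give $k<n$ the mass $2^{-k-1}$, and give $n$ the mass $2^{-n}$. The functions

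$$u_k=\mathbf 1_{\{k,\dots,n\}}-\mathbf 1_{\{k-1\}},\qquad1\le k\le n,$$

form an orthogonal basis of $L_0^2$. The mean distance from $k-1$ to a point of $\{k,\dots,n\}$ is at most 2, so $|\langle f,u_k\rangle|\le\|u_k\|^2\operatorname{Lip}(f)$. Also, $\sum_k|u_k(x+1)-u_k(x)|\le3$.

Lemma 1(b), with $w_k=\|u_k\|$, gives a formula with ratio 3 for every $n$. On the other hand, the triangle inequality along the path shows that

$$\tfrac12\rho^{1+\varepsilon}\le\sigma\le\rho^{1+\varepsilon}\ \text{ for a metric }\sigma\quad\Longrightarrow\quad\varepsilon\le\frac{\ln2}{\ln n}. \tag{10}$$

Thus the exponent in Theorem 1 must depend on $\nu$.

## 4 Formulas for uniform histograms

Let $X$ be the grid $\{0,\dots,n-1\}^d$, or its periodic version, with counting measure. The ground distance is the $s$th power of the Euclidean distance, measured periodically in the second case. Put

$$\Lambda(n,s)=\min\{\ln n,\ 1/(1-s)\},\qquad\Lambda(n,1)=\ln n.$$

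Here the $L^2$ estimate (5) can be used directly, without passing to (9). The scale ratio can then be independent of $K$, which saves a logarithm.

**Theorem 3.** *(a) There is an absolute constant $c>0$ such that, for all $n\ge2$, $d\ge1$ and $0<s\le1$, every magnitude formula on either grid has ratio at least $c\Lambda(n,s)$.*

*(b) Suppose that the grid is periodic, $n$ is a power of 2, and $1/2\le s\le1$. With periodized tensor products of compactly supported $C^1$ orthonormal wavelets, a multiple of (1) has ratio at most $C\Lambda(n,s)$. The constant $C$ depends only on $d$ and the wavelet.*

*Proof.* (a) Since $K\ge1$, we may assume that $s\ge1/2$ and $n\ge5$.

We first reduce to one dimension. Define the marginals

$$\bar\psi_i(a)=n^{-(d-1)/2}\sum_{x'}\psi_i(a,x').$$

For a function $f$ of one variable, put $\tilde f(a,x')=n^{-(d-1)/2}f(a)$. Then $\|\tilde f\|=\|f\|$ and $\langle f,\bar\psi_i\rangle=\langle\tilde f,\psi_i\rangle$. So the marginals form a Parseval frame of the mean-zero functions on the path or cycle. Apply (3) to $\tilde f$ at the points $(a,x')$ and $(b,x')$, and sum over $x'$. This shows that the frame satisfies (3) with the same $K$.

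On the path or cycle, doubling a $\rho$-radius multiplies the ordinary radius by at most 4. It multiplies the number of points in the ball by at most 7, so we can take $\nu=3$. Set $\lambda=2^{20}$, and let $m\ge0$ be the largest integer with

$$\lambda^{m/s}\le\min\{(n-1)/4,\ e^{1/(1-s)}\}.$$

Then $m+1\ge c'\Lambda(n,s)$ for an absolute $c'>0$. Apply Lemma 2 with $r_0=\lambda^m$.

Fix $0\le j\le m$ and $z\in Z_j$, and write $r=r_j$ and $t=r^{1/s}$. We have $1\le t\le(n-1)/4$ and $r/t\ge1/e$. The ball $B=B(z,r)$ has at most $3t$ points, and $B(z,2r)\setminus B$ has at least $\lfloor t\rfloor\ge t/2$. Hence each of the sets $B(z,r/2)$ and $B(z,2r)\setminus B$ has at least $|B|/8$ points.

By (5), $\|f_{j,z}-g_{j,z}\|^2\le2^{-9}r^2|B|$. Each of the two sets therefore contains a point where $|f_{j,z}-g_{j,z}|\le r/8$. The bump exceeds $r/2$ on the first set and vanishes on the second. So the total variation of $g_{j,z}$, over the edges inside $B(z,2r)$, is at least $r/4$.

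At each scale, choose a maximal disjoint family of the balls $B(z,2r)$, $z\in Z_j$. Every point is within ordinary distance $9t$ of a chosen centre, so there are at least $n/(19t)$ chosen balls. Their variations add up to at least $n/(76e)$.

There are at most $n$ edges, and each lies in at most one chosen ball per scale. Summing (6) over the edges gives

$$\frac{(m+1)\,n}{76e}\le20Kn.$$

(b) This is the standard wavelet estimate, as in [12, 17]. Let $\psi$ be a periodized wavelet of level $j<\log_2n$ on the unit torus, and let $\phi$ be the $d$-dimensional scaling function. The corresponding vector of the discrete transform has entries

$$n^{-d/2}\int\psi((k+u)/n)\,\phi(u)\,du,\qquad k\in X.$$

These vectors form an orthonormal basis of $L^2_0$ (see [4]). Put $t=n2^{-j}$. Each vector has size $O(t^{-d/2})$, Euclidean Lipschitz constant $O(t^{-d/2-1})$, and support of diameter $O(t)$. The supports at each level have bounded overlap.

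The weights $t^{s+d/2}$ are proportional to those in (1), and they satisfy the first condition in (4) with $A=O(1)$. For points at Euclidean distance $\ell$, the second sum in (4) is at most a constant times

$$\sum_{t=2,4,\dots,n}t^s\min\{1,\ell/t\}=O(\ell^s\Lambda(n,s)).$$

Lemma 1(b) completes the proof. □

For $d=s=1$ on the path, EMD is exactly the $\ell_1$ norm of the cumulative sums of $p$. The loss of order $\log n$ is then due entirely to the orthonormality of the transform.

## 5 Examples

### 5.1 Irregular bins on a line

Let $X=\{0\}\cup\{1/k:k\ge1\}$ with the usual distance. Give $1/k$ the mass $k^{-2}$, and give $0$ no mass. Then $\mu(B(x,r))$ is comparable to $\max\{x^2,\min\{r,1\}\}$, so $\mu$ is doubling. The space is countable, and its EMD is exactly a weighted $\ell_1$ norm of cumulative sums.

It is not a snowflake. The points $1/k$ and $1/(2k)$ are joined by $k$ steps of length at most $k^{-2}$, and $k\cdot k^{-2(1+\varepsilon)}=o(k^{-1-\varepsilon})$ for every $\varepsilon>0$. By Theorem 2, no magnitude formula has finite ratio, for this or any other doubling measure on $X$.

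### 5.2 Can the exponent be improved?

Suppose that $X$ contains a scaled copy of $\{0,\dots,n\}$. Theorem 1 and (10) give $\nu K\ln(2K)=\Omega(\ln n)$. For bounded $\nu$, this means

$$K=\Omega(\log n/\log\log n). \tag{11}$$

Theorem 3 gives $\Omega(\log n)$ for the path alone, so one might expect the double logarithm to be removable. It is not. Adding bins around a path can lower the best ratio by an unbounded factor, while the doubling constant stays bounded.

**Theorem 4.** *There are absolute constants $\nu$ and $C$ with the following property. For infinitely many $n$, there is a finite weighted tree that contains a path of $n$ unit edges, carries a measure with doubling exponent $\nu$, and has a weighted formula with ratio $K=C\ln n/\ln\ln n$.*

The construction is in Appendix C. By (10), a metric within a factor 2 of $\rho^{1+\varepsilon}$ exists on these trees only if $\varepsilon=O(1/(K\log K))$. Thus both (11) and the dependence on $K$ in Theorem 1 have the optimal order.

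## 6 Conclusion and future work

On a compact space with a doubling measure, orthonormal coefficient magnitudes determine EMD up to a constant exactly when the ground distance is a snowflake. On periodic dyadic grids of fixed dimension, with $s\ge1/2$, no change of basis or of the function of the magnitudes improves wavelet EMD by more than a constant factor.

We have not determined the best dependence on $\nu$ in Theorem 1, or on $d$ in Theorem 3. Section 3.3 also leaves open which measures that are not doubling admit a formula on a given space.

## Appendix A Proof of Lemma 2

**Flattening a bump.** Fix $j$ and $z\in Z_j$, and write $f=f_{j,z}$. For $w\in Z_{j+1}$, put $\beta_w(x)=(8r_{j+1}-\rho(x,w))_+$ and

$$e_{j,z,w}=\operatorname{median}\{-\beta_w,\ f-f(w),\ \beta_w\}.$$

This function is 1-Lipschitz and vanishes outside $B(w,8r_{j+1})$. Since $|f(x)-f(w)|\le\rho(x,w)$, its absolute value is at most $4r_{j+1}$, and it equals $f-f(w)$ on $B(w,4r_{j+1})$. Thus $f-e_{j,z,w}$ is constant on the latter ball.

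Let $\mathcal E_{j,z}$ be the family consisting of

- the functions $e_{j,z,w}$ with $w\in Z_{j+1}\cap B(z,3r_j)$, and
- the finer bumps $f_{k,w}$ with $k>j$ and $w\in Z_k\cap B(z,3r_j)$.

For each $k>j$, the balls $B(w,r_k/8)$ around these centres are disjoint and lie in $B(z,4r_j)$. Doubling gives

$$\sum_{w\in Z_k\cap B(z,3r_j)}\mu(B(w,8r_k))\le2^{8\nu}\mu(B(z,r_j)).$$

Therefore

$$\sum_{e\in\mathcal E_{j,z}}\|e\|^2\le\Big(16r_{j+1}^2+\sum_{k>j}r_k^2\Big)2^{8\nu}\mu(B(z,r_j))\le18\cdot2^{8\nu}\lambda^{-2}r_j^2\,\mu(B(z,r_j)). \tag{12}$$

**Selecting coefficients.** We keep the indices at which $f$ dominates this whole family:

$$S_{j,z}=\Big\{i:|\langle f,\psi_i\rangle|>2\sup_{e\in\mathcal E_{j,z}}|\langle e,\psi_i\rangle|\Big\},\qquad g_{j,z}=f-\sum_{i\notin S_{j,z}}\langle f,\psi_i\rangle\psi_i .$$

For a Parseval frame, $\|\sum c_i\psi_i\|^2\le\sum c_i^2$, and the full expansion of $f$ equals $f$ minus its mean. Every subseries of this expansion converges in $L^2$. Its partial sums are $K$-Lipschitz by (3), so it also converges uniformly. Hence $\operatorname{Lip}(f-g_{j,z})\le K$, and

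$$g_{j,z}(x)-g_{j,z}(y)=\sum_{i\in S_{j,z}}\langle f,\psi_i\rangle(\psi_i(x)-\psi_i(y)). \tag{13}$$

Moreover,

$$\|f-g_{j,z}\|^2\le\sum_{i\notin S_{j,z}}\langle f,\psi_i\rangle^2\le4\sum_{e\in\mathcal E_{j,z}}\sum_i\langle e,\psi_i\rangle^2\le4\sum_{e\in\mathcal E_{j,z}}\|e\|^2 .$$

With (12), this proves (a).

**Adding the scales.** Let $J$, $z_j$ and $x$ be as in (b), and write $f_j=f_{j,z_j}$. Choose $w_j\in Z_{j+1}$ with $\rho(w_j,x)<r_{j+1}/4$, and put

$$h_j=f_j-e_{j,z_j,w_j}.$$

The function $h_j$ is 2-Lipschitz and vanishes outside $B(x,3r_j)$. On $B(x,3r_{j+1})$ it equals a constant in $[0,r_j]$. We claim that, for all choices of signs,

$$\operatorname{Lip}\Big(\sum_{j\in J}\pm h_j\Big)\le5. \tag{14}$$

Fix $a,b\in X$, and consider the disjoint intervals $I_j=[3r_{j+1},3r_j)$. At most two of them contain $\rho(a,x)$ or $\rho(b,x)$. Those scales contribute at most $4\rho(a,b)$. At any other scale, $h_j(a)=h_j(b)$ unless $I_j$ lies between these two numbers. In that case the difference is at most $r_j\le|I_j|$, and these lengths sum to at most $\rho(a,b)$. This proves (14).

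For independent random signs, $\mathbb E|\sum_j\pm c_j|\ge\max_j|c_j|$. Applying (3) to the functions in (14) and averaging over the signs gives

$$\sum_i\max_{j\in J}|\langle h_j,\psi_i\rangle|\;|\psi_i(x)-\psi_i(y)|\le5K\rho(x,y). \tag{15}$$

Fix $i$, and let $J_i=\{j\in J:i\in S_{j,z_j}\}$. If $j<k$ belong to $J_i$, then $\rho(z_j,z_k)<2r_j+2r_k\le3r_j$, so $f_k\in\mathcal E_{j,z_j}$. Thus the numbers $|\langle f_j,\psi_i\rangle|$ decrease by a factor of at least 2 along $J_i$.

If $J_i$ is nonempty, let $l$ be its least element. Since $e_{l,z_l,w_l}\in\mathcal E_{l,z_l}$, we get

$$\sum_{j\in J_i}|\langle f_j,\psi_i\rangle|\le2|\langle f_l,\psi_i\rangle|\le4|\langle h_l,\psi_i\rangle|.$$

Combining this with (13) and (15) proves (6). □

## Appendix B Proof of Lemma 3

Rescale so that $\rho(x,y)=1$, and put $T=\sum_l\rho(x_{l-1},x_l)^{1+\varepsilon}$. We construct nested subchains $C_0\subset C_1\subset\cdots$, regarded as sets of indices, beginning with $C_0=\{0,N\}$.

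To obtain $C_k$, subdivide each link $u<v$ of $C_{k-1}$ as follows. Start at $u$. Move to the first later index, at most $v$, whose point is at distance at least $t_k$ from the current point. If there is none, move to $v$. Repeat until $v$ is reached.

Let $N_k$ be the number of links of $C_k$, let $\ell_k$ be its $\rho$-length, and put $V_k=N_kt_k$. Let $E_k$ be the total length of those steps of the original chain that have length at least $t_k$. Each link of $C_k$ has length at most $t_k$ plus the length of its last original step. Hence

$$1\le\ell_k\le2V_k+E_k\qquad(k\ge0). \tag{16}$$

At most $N_{j-1}$ links of $C_j$ are shorter than $t_j$. By (7), the $D_j$-length of $C_j$ is therefore at least

$$(N_j-N_{j-1})t_j\ge V_j-\tfrac12V_{j-1}.$$

By the triangle inequality, the same bound holds for the $D_j$-length of $C_k$ when $k\ge j$. Sum over $1\le j\le k$, and use $V_0=1$ and (7). This gives $\frac12\sum_{j=0}^kV_j-1\le A\ell_k$. By (16),

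$$\sum_{j=0}^kV_j\le4A\ell_k\le8AV_k+4AE_k. \tag{17}$$

Put $\theta=\lambda^{-\varepsilon}$ and $\kappa=1-\theta$, so that $\kappa\le1/(16A)$. The sum $W=\sum_{k\ge0}\theta^kV_k$ is finite, because $N_k\le N$. Since $\theta^k=t_k^\varepsilon$, summing a geometric series for each original step gives

$$\sum_{k\ge0}\theta^kE_k\le T/\kappa.$$

Multiply (17) by $\kappa\theta^k$ and sum over $k$. We get $W\le8A\kappa W+4AT$, so $W\le8AT$. The same operation on (16) gives

$$1\le2\kappa W+T\le2T. \qquad\square$$

## Appendix C The trees of Theorem 4

We attach heavy leaves to a path. The leaves dominate the inner product, so the basis functions can behave like step functions on the path and still be nearly orthogonal. One group of basis functions then covers about $\log b$ dyadic scales at constant cost. All implied constants below are absolute.

**The space.** Let $b$ be a large power of 2. Put $m=b^4$, $R_k=b^k$ and $n=R_m$. Begin with the path $\{0,\dots,n\}$. For every power of two $t\in[1,n]$, attach three leaves to each multiple of $t$, using edges of length $t$.

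For such a leaf $y$, let its *height* $h(y)$ be $t$, and let $\pi(y)$ be its neighbour on the path. On the path itself, put $h(y)=1$ and $\pi(y)=y$. Set $\mu(\{y\})=h(y)^{14}$. Then

$$\mu(B(y,r))\asymp\max\{h(y),\min\{r,n\}\}^{14}.$$

For the upper bound, every other leaf in the ball has height less than $r$, and the ball has $O(1+\min\{r,n\}/t)$ points of height $t$. For the lower bound, use $y$ itself if $r<8h(y)$. Otherwise the ball contains a leaf whose height is the largest power of two not exceeding $\min\{r/4,n\}$. So $\mu$ is doubling with an absolute exponent.

**An orthogonal basis.** We define an orthogonal basis $(u_j)$ of $L^2(\mu)$. Each $u_j$ has a height $h_j$ and an amplitude $a_j$. A *$k$-interval* is an interval of the path between consecutive multiples of $R_k$.

- *Top functions.* List the $O(b^2)$ points of $Y=\{y:h(y)>R_{m-2}\}$ as $y_1,y_2,\dots$ in order of nonincreasing height. Take $u_1=\mathbf 1_Y$, with height $n$. For $l\ge2$, take
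$$\mathbf 1_{\{y_l\}}-\frac{\mu(\{y_l\})}{\mu(\{y_1,\dots,y_{l-1}\})}\mathbf 1_{\{y_1,\dots,y_{l-1}\}},$$
with height $h(y_l)$. All top functions have amplitude $n$.
- *Stage $k$ functions*, for $2\le k<m$. These use leaves of height $R_{k-1}$ and have that height. For each $k$-interval $Q$, let $u_Q$ be $+1$ on the first such leaf at its right end, $-1$ on the second such leaf at its left end, and zero elsewhere. Its amplitude is $R_k$. For each multiple $x$ of $R_{k+1}$, let $u_x$ be the indicator of the third such leaf at $x$. Its amplitude is $R_{k+1}$.
- *Remaining functions.* Take each $|u_Q|$, and the indicator of every point not yet used. Each is supported at a single height $h_j$ and has amplitude $b^3h_j$.

Order the basis by nonincreasing height, with $u_1$ first. We have $h_j\le a_j\le b^3h_j$ and $\|u_j\|\ge h_j^7$. For $j>1$ we also have $\|u_j\|\le\sqrt2\,h_j^7$. The weights $w_j=a_j\|u_j\|$ therefore satisfy

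$$w_j\le2b^3w_i\qquad(i\le j). \tag{18}$$

**Adding profiles on the path.** For an interval $I$, let $\chi_I$ be 0 to its left, 1 to its right, and linear on $I$. Give each stage $k$ function a profile $\tau$ on the path:

- $\tau_Q=2(\chi_Q-\chi_P)$, where $P$ is the $(k+1)$-interval containing $Q$;
- $\tau_x(a)=(1-|a-x|/R_{k+1})_+$.

For these functions, put $v_j(y)=\tau_j(\pi(y))$ if $h(y)\le R_{k-2}$, and $v_j(y)=0$ otherwise. Put $v_1=\mathbf 1_{X\setminus Y}$, and let all other $v_j$ be zero.

Finally, set $g_j=u_j+v_j$, so that $g_1=1$. Each $v_j$ is supported outside $Y$, at heights at most $h_j/b$. The change from $(u_j)$ to $(g_j)$ is thus triangular, and $(g_j)$ is a basis.

**Step 1: coefficients of a potential.** Let $f=\sum_jc_jg_j$ be 1-Lipschitz, with $f(0)=0$. We claim that

$$|c_j|\le6a_j. \tag{19}$$

We have $c_i=\langle f-\sum_jc_jv_j,u_i\rangle/\|u_i\|^2$. Since $|f|\le2n$, this gives $|c_1|\le2n$, and $|c_i|\le4n$ for the other top functions.

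For $2\le k\le m$, define on the path

$$F_k=c_1+\sum_{j\text{ of stage}\,\ge k}c_j\tau_j .$$

This function is linear on each $k$-interval. At a point $y\notin Y$, we have $\sum_jc_jv_j(y)=F_k(\pi(y))$, where $k\ge2$ is least with $R_{k-2}\ge h(y)$. We show by downward induction that

$$|f-F_k|\le4R_k\quad\text{on the path}. \tag{20}$$

This is clear for $k=m$. For $k<m$, put $e=f-F_{k+1}$. A stage $k$ leaf is at distance $R_{k-1}$ from the path, so

$$|2c_Q-(e(Q^+)-e(Q^-))|\le2R_{k-1},\qquad|c_x-e(x)|\le R_{k-1}, \tag{21}$$

where $Q^-$ and $Q^+$ are the ends of $Q$. If the errors in (21) were zero, the stage $k$ sum would be the linear interpolant of $e$ at the multiples of $R_k$. Then $F_k$ would be the corresponding interpolant of $f$, which is within $R_k$ of $f$. The errors change it by at most $(2b+1)R_{k-1}\le3R_k$. This proves (20).

By (20), the slopes of $F_{k+1}$ are at most 9 in absolute value, so $\operatorname{Lip}(e)\le10$. Now (21) gives $|c_Q|\le6R_k$ and $|c_x|\le5R_{k+1}$. For a remaining function of height $h$, the coefficient is at most $h+4R_k$ in absolute value, where $k\ge2$ is least with $R_{k-2}\ge h$. Since $R_k\le b^3h$, this proves (19).

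**Step 2: slopes.** We claim that

$$\sum_ja_j|g_j(y)-g_j(y')|=O(b^4)\,\rho(y,y'). \tag{22}$$

It suffices to check the edges of the tree. The constant $g_1$ contributes nothing.

On a path edge, the indicators of its ends contribute $2b^3$. In each stage, the profiles $\tau_Q$ contribute at most 4 and the profiles $\tau_x$ at most 2. The total is at most $2b^3+6m$.

Now take the edge from a leaf $y$ of height $h$ to $\pi(y)$. The $u_j$ contribute $O(b^3h)$ if $y\notin Y$, and $O(b^2n+b^3)=O(b^4h)$ if $y\in Y$. The stage $k$ functions $v_j$ agree at the two ends if $h\le R_{k-2}$. Otherwise they contribute at most $3R_{k+1}$, and $R_{k+1}<b^3h$. These terms form a geometric sum of size $O(b^3h)$. This proves (22).

**Step 3: exact orthogonality.** For a matrix, let $\|\cdot\|_*$ be the largest of its absolute row and column sums. This norm is submultiplicative and invariant under transposition. Put

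$$L_{ij}=\frac{\langle v_j,u_i\rangle}{\|u_i\|\,\|u_j\|}.$$

This entry is zero if $u_i$ is a top function or if $h_i>h_j/b$. Otherwise,

$$|L_{ij}|\le(h_i/h_j)^7\sum_{y\in\operatorname{supp}u_i}|v_j(y)|.$$

We have $|v_j|\le2$, and the support of $v_j$ contains $O(b^2h_j/t)$ points of height $t$. Each point outside $Y$ belongs to the supports of at most two $u_i$. So each column sum is at most a constant times

$$\sum_{\text{dyadic }t\le h_j/b}b^2(t/h_j)^6=O(b^{-4}).$$

At any point, at most $b+2$ functions $v_j$ of each stage are nonzero, so each row sum is $O(b^{-6})$. Hence $\eta:=\|L\|_*=O(b^{-4})$.

The Gram matrix of the functions $g_j/\|u_j\|$ is $I+E$, where $E=L+L^T+L^TL$ and $\|E\|_*\le3\eta$. We factor it by a standard contraction argument, of the kind used for Wiener–Hopf factorization [2, 3]. Let $\Delta$ keep the strictly upper triangular part of a matrix and half of its diagonal. For $\eta<1/12$, the map

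$$U\mapsto\Delta(E-U^TU)$$

is a contraction of the ball $\|U\|_*\le6\eta$ into itself. Its fixed point is upper triangular and satisfies $(I+U)^T(I+U)=I+E$. The equations

$$g_j/\|u_j\|=\sum_i(I+U)_{ij}\psi_i$$

therefore define an orthonormal basis $(\psi_i)$. Its first member is constant, so the others form a basis of $L_0^2$.

Put $M_{ij}=(I+U)_{ij}w_j/w_i$, so that $a_jg_j=\sum_iM_{ij}w_i\psi_i$. Since $U$ is upper triangular, (18) bounds the absolute row sums of $M-I$ by $12b^3\eta$. This is at most $1/2$ for large $b$. Thus $M$ and $M^{-1}$ have norms at most $3/2$ and $2$ on $\ell_\infty$.

By (19), $|\langle f,\psi_i\rangle|\le9w_i\operatorname{Lip}(f)$ for all $f$ and all $i>1$. For $|\theta_i|\le1$, the function

$$\sum_i\theta_iw_i\psi_i=\sum_j(M^{-1}\theta)_j\,a_jg_j$$

is $O(b^4)$-Lipschitz, by (22). These are the two conditions in (4), so Lemma 1(b) gives a weighted formula with ratio $O(b^4)$. Since $\ln n=b^4\ln b$, this is $O(\ln n/\ln\ln n)$. □

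As on every finite tree, the EMD space here is isometric to $\ell_1^{|X|-1}$ [5, 9].
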